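\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\BBR}{\mathbb{R}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\noi}{\noindent}
\numberwithin{equation}{section}

\title{Conditioning On A Manifold By Fubini's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diaconis, Holmes and Shahshahani used Federer's co-area formula to find
the conditional density of a sample from an exponential family given its
sufficient statistic. We prove their theorem from Fubini's theorem and
the definitions of the derivative and of Hausdorff measure. The
geometric part of the argument takes less than a page. It does not use
the Lipschitz hypothesis, which can be weakened to continuity.

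\smallskip
\noi\textbf{Keywords:} conditional distribution, exponential family,
Hausdorff measure, co-area formula.
\end{abstract}

\section{Introduction}

An exact conditional test compares the observed data with other data sets
having the same sufficient statistic. For continuous data these form a
surface of probability zero, and the test requires the conditional law on
that surface. The main theorem of \citet[Theorem 1]{DHS}, denoted [DHS],
supplies it. Take $n$ independent observations from a density
proportional to $f(x)e^{\psi(\theta)\cdot T(x)}$, with $T$ Lipschitz, and
put $\bar T=\sum_i T(x_i)$. If the Jacobian $J\bar T$ is nonzero wherever
$\prod_i f(x_i)$ is nonzero, then the conditional density given
$\bar T=t$, relative to area on the level set, is proportional to
\begin{equation}\label{eq:intro}
\prod_{i=1}^n f(x_i)\Big/ J\bar T(x_1,\dots,x_n).
\end{equation}
The proof in [DHS] is a substitution into the co-area formula, and all of
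its difficulty lies in that formula. Here we give a complete proof from
first principles. Two examples show its scope.

\medskip
\noi\textbf{Example 1A: The Gamma Family}\quad
For $x>0$ take $f=1$ and $T(x)=(x,\log x)$. Conditioning on $\bar T$
fixes the sum and the product of the observations. This example motivates
the theorem of [DHS], but it meets the hypotheses only after
localization: $T$ is not Lipschitz, and $J\bar T$ vanishes when all the
observations agree.

\medskip
\noi\textbf{Example 1B: A Staircase}\quad
On the open unit square take $f=1$, $n=1$ and $T(u,v)=u+\gamma(u)$, where
$\gamma$ is the Cantor function. The Jacobian is $1$ almost everywhere,
so its integral is $1$. For each $t\in(0,2)$ the level set is a unit
segment, so the lengths of the level sets integrate to $2$. Thus the
co-area formula fails for $T$. We will see that (\ref{eq:intro}) still
holds.

\subsubsection*{Related Literature}

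The co-area formula is due to \citet{Fed59}. \citet{Tjur} treats
conditioning on smooth statistics, and \citet{Negro} applies the formula
to the distributions of Lipschitz statistics. Only the part of the
formula concerning points of nonzero Jacobian is needed for
(\ref{eq:intro}). The fair comparison is therefore with the known proofs
of that part.

\citet[3.2.9--3.2.11]{Fed69}, denoted [F], adjoins coordinates to the map
to make it piecewise invertible. He extends the inverses to Lipschitz
maps, differentiates them by Rademacher's theorem, and applies the area
formula. \citet[Sect.~3.4]{EG} begin with a separate proof that the area
of a level set is measurable in the level, together with the inequality
of \citet{Eil}, which allows null sets to be discarded. They then
linearize both the enlarged map and extensions of its inverses, and
compare Jacobians by polar decomposition. The recent proof of
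\citet{EGH}, which allows metric spaces as targets, uses $C^1$
approximation through Whitney's extension theorem, followed by an
implicit function theorem.

The closest argument is that of \citet[Sect.~2.3]{BLL} for $C^1$ maps.
They follow lecture notes of Weizs\"acker and Gei{\ss}ler, to which they
refer for the Lipschitz case and which we know only through their
account. After the linear case they prove Eilenberg's inequality from the
isodiametric inequality, and discard a null set to reduce to compact
sets. They then flatten the level sets near a point by a map that is
almost an isometry, using continuity of the derivative.

We borrow two devices. The flattening map (\ref{eq:F}) is, up to a
translation, the one in their Lemma 2.3.14, with a rational matrix in
place of the derivative. Sorting points by a countable family of linear
maps comes from the proof of the area formula [F, 3.2.2]. Our
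contribution is the observation that these two devices together make the
other steps unnecessary. They flatten the whole set of regular points,
with nothing left over, and give a two-sided estimate on \emph{every}
level set. Measurability, the treatment of null sets and the integral
identity all follow from this one estimate. The proof uses no area
formula, no extension or implicit function theorem, no covering theorem,
neither of the two inequalities above, and none of the theorems of
Rademacher, Lusin and Egorov.

\medskip
Section 2 decomposes Lebesgue measure along the level sets of a map,
first linear and then general. Section 3 deduces the theorem and returns
to the examples.

\section{Definitions and Tools}

\subsection{First Definitions}

Write $\lambda^k$ for Lebesgue measure on $\BBR^k$. For a subset $E$ of a
Euclidean space, the \emph{Hausdorff measure}, or $k$-dimensional area,
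is
\[
\CH^k(E)=\beta_k\lim_{\delta\downarrow0}\ \inf\Big\{\sum_i
(\operatorname{diam}S_i)^k:\ E\subseteq\bigcup_{i=1}^\infty S_i,\
\operatorname{diam}S_i\le\delta\Big\},
\]
where $\beta_k>0$ is a constant. It is a measure on the Borel sets. Two
elementary properties are needed.

\begin{itemize}
\item[(H1)] If $|F(x)-F(y)|\le c|x-y|$ for all $x,y\in E$, then
$\CH^k(F(E))\le c^k\CH^k(E)$.
\item[(H2)] For a suitable $\beta_k$, we have $\CH^k=\lambda^k$ on the
Borel sets of $\BBR^k$.
\end{itemize}

\noi For (H1), cover $F(E)$ by the sets $F(S_i\cap E)$. For (H2), the unit
cube has finite $\CH^k$ measure, by subdivision into small cubes. It has
positive measure, since a set of diameter $r$ lies in a cube of volume
$r^k$. Being translation invariant, $\CH^k$ is then a positive multiple of
$\lambda^k$. We fix $\beta_k$ as in (H2). This is the usual
normalization, but we do not need that fact, since the constant cancels
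from any conditional law.

Throughout this section $M>N\ge1$ and $d=M-N$. The set
$U\subseteq\BBR^M$ is open and $\Phi:U\to\BBR^N$ is continuous. For an
$N\times M$ matrix $L$ put
\[
J(L)=\sqrt{\det(LL^{\top})},
\]
which is positive exactly when $L$ has rank $N$. Where $\Phi$ is
differentiable, its \emph{Jacobian} is $J\Phi(x)=J(D\Phi(x))$. The set of
\emph{regular points} is
\[
R=\{x\in U:\ \Phi\text{ is differentiable at }x\text{ and }J\Phi(x)>0\}.
\]
By continuity of $\Phi$, the limits defining partial derivatives and
differentiability may be taken along rational increments. So $R$ is a
Borel set and $J\Phi$ is a Borel function on it.

\subsection{Linear Statistics}

\begin{lemma}\label{lem:linear}
Let $L$ be an $N\times M$ matrix of rank $N$, and let $E\subseteq\BBR^M$
be Borel. Then $t\mapsto\CH^d(E\cap L^{-1}(t))$ is Borel and
\[
\int_{\BBR^N}\frac{\CH^d(E\cap L^{-1}(t))}{J(L)}\,dt=\lambda^M(E).
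\]
\end{lemma}

\begin{proof}
Let the rows of the $d\times M$ matrix $K$ be an orthonormal basis of
$\ker L$, and put $\Lambda x=(Lx,Kx)$. The matrix $\Lambda\Lambda^{\top}$
is block diagonal with blocks $LL^{\top}$ and $I_d$, so the Borel set
$\Lambda(E)$ has volume $J(L)\lambda^M(E)$. Its section over $t$ is
$K(E\cap L^{-1}(t))$, an isometric copy of $E\cap L^{-1}(t)$ in $\BBR^d$.
Apply (H1), (H2) and Fubini's theorem.
\end{proof}

\subsection{Flattening the Level Sets}

For $t\in\BBR^N$ define a measure on the Borel subsets of $U$ by
\[
\sigma_t(A)=\int_{A\cap R\cap\Phi^{-1}(t)}\frac{\CH^d(dx)}{J\Phi(x)}.
\]
The next proposition is the co-area identity on the regular set. Say that
$u,v\in[0,\infty]$ are \emph{within a factor} $c$ if $u\le cv$ and
$v\le cu$.

\begin{prop}\label{prop:main}
For each Borel set $A\subseteq U$, the function $t\mapsto\sigma_t(A)$ is
Borel and
\[
\int_{\BBR^N}\sigma_t(A)\,dt=\lambda^M(A\cap R).
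\]
\end{prop}

\begin{proof}
We may assume $A\subseteq R$. For an $N\times M$ matrix $L$ of rank $N$,
put $L^+=L^{\top}(LL^{\top})^{-1}$ and
\begin{equation}\label{eq:F}
F_L(x)=x+L^+\big(\Phi(x)-Lx\big),\qquad\text{so that}\qquad
L\circ F_L=\Phi.
\end{equation}
Fix $c>1$. For a closed ball $B\subseteq U$ let
\[
C(L,B)=\big\{x\in B:\ c^{-1}|y-x|\le|F_L(y)-F_L(x)|\le c|y-x|
\ \text{ for all }y\in B\big\}.
\]
This set is compact, and on it $F_L$ changes distances by at most a
factor $c$. In particular $F_L$ maps it homeomorphically onto a compact
set, and so takes its Borel subsets to Borel sets.

List as $(L_k,B_k)$, $k\ge1$, the pairs in which the matrix, the center
and the radius are rational. Every $x\in R$ has an index $k$ such that
\begin{equation}\label{eq:good}
x\in C(L_k,B_k),\qquad\text{and}\qquad J(L_k)\text{ is within a factor }
c\text{ of }J\Phi(x).
\end{equation}
Indeed, as $L\to D\Phi(x)$ the matrix $L^+$ stays bounded, so
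\[
DF_L(x)=I+L^+(D\Phi(x)-L)\to I,\qquad J(L)\to J\Phi(x).
\]
Choose a rational $L$ with $\|DF_L(x)-I\|<1-c^{-1}$ and with $J(L)$
within a factor $c$ of $J\Phi(x)$. By the definition of the derivative,
$|F_L(y)-F_L(x)-(y-x)|\le(1-c^{-1})|y-x|$ for all $y$ in a small enough
rational ball $B\ni x$. Since $2-c^{-1}\le c$, this gives $x\in C(L,B)$.

Let $A_k$ consist of the points of $A$ for which $k$ is the first index
satisfying (\ref{eq:good}). The $A_k$ form a Borel partition of $A$, and
the sets $E_k=F_{L_k}(A_k)$ are Borel. Put
\[
s_c(t)=\sum_k\frac{\CH^d(E_k\cap L_k^{-1}(t))}{J(L_k)}.
\]
By Lemma \ref{lem:linear}, $s_c$ is Borel with integral
$\sum_k\lambda^M(E_k)$. By (\ref{eq:F}), $F_{L_k}$ maps
$A_k\cap\Phi^{-1}(t)$ onto $E_k\cap L_k^{-1}(t)$. Apply (H1) to
$F_{L_k}:A_k\to E_k$ and to its inverse, in dimensions $d$ and $M$, and
sum over $k$. With (\ref{eq:good}) and (H2) this gives
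\begin{align}
&s_c(t)\text{ is within a factor }c^{d+1}\text{ of }\sigma_t(A),
\text{ for every }t,\label{eq:fiber}\\
&\textstyle\int s_c(t)\,dt\text{ is within a factor }c^{M}\text{ of }
\lambda^M(A).\label{eq:volume}
\end{align}
By (\ref{eq:fiber}), $t\mapsto\sigma_t(A)$ is the pointwise limit of the
Borel functions $s_{1+1/j}$, so it is Borel. By (\ref{eq:fiber}) and
(\ref{eq:volume}), its integral is within a factor $c^{M+d+1}$ of
$\lambda^M(A)$. Let $c\downarrow1$.
\end{proof}

\noi\textit{Remarks}

1. By linearity and monotone convergence, the proposition extends from
indicators to Borel functions $g\ge0$. That is,
$t\mapsto\int g\,d\sigma_t$ is Borel and
\begin{equation}\label{eq:functions}
\int_R g\,d\lambda^M=\int_{\BBR^N}\Big(\int g\,d\sigma_t\Big)\,dt.
\end{equation}

2. In statistical terms, $F_L(x)$ is the data set nearest to $x$ at which
the linear statistic $L$ takes the observed value $\Phi(x)$. On each
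piece $A_k$, this adjustment turns conditioning on $\Phi$ into
conditioning on a linear statistic, while barely changing area or volume.

\section{Exponential Families and Their Conditional Densities}

\subsection{Exponential Families}

Let $V\subseteq\BBR^a$ be open, $T:V\to\BBR^b$ continuous and
$f:V\to[0,\infty)$ Lebesgue measurable. Let $\psi$ map a parameter set
$\Theta$ into $\BBR^b$. Assume that
$z(\theta)=\int_V f\,e^{\psi(\theta)\cdot T}\,d\lambda^a$ is positive and
finite for every $\theta$. Under $P_\theta$, let $X=(X_1,\dots,X_n)$ have
independent coordinates, each with density
$z(\theta)^{-1}f\,e^{\psi(\theta)\cdot T}$. For
$x=(x_1,\dots,x_n)\in V^n$ and $t\in\BBR^b$ write
\[
\bar T(x)=\sum_{i=1}^nT(x_i),\qquad w(x)=\prod_{i=1}^nf(x_i),\qquad
e_\theta(t)=z(\theta)^{-n}e^{\psi(\theta)\cdot t}.
\]
Then $X$ has density $e_\theta(\bar T(x))\,w(x)$, and the first factor is
constant on each level set $\CM_t=\bar T^{-1}(t)$.

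\subsection{Conditional Densities}

Assume $na>b$. We use Section 2 with $U=V^n$, $\Phi=\bar T$, $M=na$,
$N=b$ and $d=na-b$, so $R$ is now the set of regular points of $\bar T$.
Put
\[
q(x)=\begin{cases}w(x)/J\bar T(x)&x\in R\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad W_t=\int_{\CM_t}q\,d\CH^d .
\]

\begin{thm}\label{thm:main}
Suppose that $J\bar T(x)$ exists and is nonzero at almost every $x$ with
$w(x)\ne0$. Then the following hold under every $P_\theta$.
\begin{enumerate}
\item[(a)] $\bar T(X)$ has density $e_\theta(t)W_t$, and
$0<W_{\bar T(X)}<\infty$ almost surely.
\item[(b)] A regular conditional distribution of $X$ given $\bar T(X)=t$
is
\begin{equation}\label{eq:Q}
Q_t(A)=\frac1{W_t}\int_{A\cap\CM_t}q\,d\CH^d\qquad\text{when }
0<W_t<\infty,
\end{equation}
with $Q_t$ a fixed point mass for all other $t$.
\end{enumerate}
If $f$ is Borel, then $W_t$ and $Q_t(A)$ are defined for every $t$ and
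are Borel in $t$. In general they agree with such functions for almost
every $t$.
\end{thm}

\begin{proof}
First let $f$ be Borel. Fix Borel sets $A\subseteq V^n$ and
$G\subseteq\BBR^b$. Since $\int_{A\cap\CM_t}q\,d\CH^d=\int_Aw\,d\sigma_t$,
both $W_t$ and $Q_t(A)$ are Borel in $t$. Each $Q_t$ is a probability
measure. The density of $X$ vanishes almost everywhere off $R$, so
(\ref{eq:functions}) with $g=1_A\,1_G(\bar T)\,e_\theta(\bar T)\,w$ gives
\begin{equation}\label{eq:joint}
P_\theta\big(X\in A,\ \bar T(X)\in G\big)
=\int_Ge_\theta(t)\Big(\int_{A\cap\CM_t}q\,d\CH^d\Big)\,dt .
\end{equation}
Taking $A=V^n$ gives the density in (a). It follows that $W_t<\infty$ for
almost every $t$, and that $W_{\bar T(X)}\in\{0,\infty\}$ has probability
zero. Whenever $W_t<\infty$, including when $W_t=0$, the inner integral
in (\ref{eq:joint}) equals $Q_t(A)W_t$. Hence
\[
P_\theta\big(X\in A,\ \bar T(X)\in G\big)
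=\int_GQ_t(A)\,e_\theta(t)W_t\,dt ,
\]
which is (b).

If $f$ is only Lebesgue measurable, replace it by a Borel version. This
preserves the law of $X$, and changes $w$ only within a Borel null set
$Z$. By Proposition \ref{prop:main}, for almost every $t$ we have
$\sigma_t(Z)=0$, that is, $\CH^d(Z\cap R\cap\CM_t)=0$. For these $t$ the
two versions of $q$ agree $\CH^d$-almost everywhere on $\CM_t$, and so
give the same $W_t$ and $Q_t$.
\end{proof}

\noi\textit{Remarks}

1. Theorem 1 of [DHS] is the case in which $V=\BBR^a$, $T$ is Lipschitz,
and every $x$ with $w(x)\ne0$ is regular. Taking $n=1$ and $\psi=0$ gives
the conditional law for an arbitrary density, which is their
Proposition 2.

2. One may also read the hypothesis of [DHS] as applying only where the
derivative exists. Rademacher's theorem is then what makes
(\ref{eq:intro}) meaningful almost everywhere, and it puts us under the
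hypothesis of Theorem \ref{thm:main}. For Lipschitz $T$ on $\BBR^a$, it
does not matter how $q$ is defined on the null set
$Z=\{w\ne0\}\setminus R$. This is not needed above, but we recall
Eilenberg's argument for it. For each $j$, cover $Z$ by closed balls
$B_i$ with diameters $r_i$ satisfying $\sum_ir_i^M\le2^{-j}$, and put
$u_j=\sum_ir_i^d\,1_{\bar T(B_i)}$. Then
$\int u_j\le(\operatorname{Lip}\bar T)^b\,2^{-j}$, so $u_j(t)\to0$ for
almost every $t$. The balls with $t\in\bar T(B_i)$ cover $Z\cap\CM_t$, so
$\CH^d(Z\cap\CM_t)=0$ for these $t$.

\medskip
\noi\textbf{Example 1A continued: The Gamma Family}\quad
Take $V=(0,\infty)$ and $n\ge3$. The rows of $D\bar T$ are $(1,\dots,1)$
and $(1/x_1,\dots,1/x_n)$, so
\[
(J\bar T)^2=n\sum_i\frac1{x_i^2}-\Big(\sum_i\frac1{x_i}\Big)^2
=\sum_{i<j}\Big(\frac1{x_i}-\frac1{x_j}\Big)^2 .
\]
This vanishes only on the diagonal, a null set, and Theorem
\ref{thm:main} applies as it stands. Given the sum and the product, the
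sample has density proportional to $1/J\bar T$ relative to $\CH^{n-2}$,
as found in [DHS].

\medskip
\noi\textbf{Example 1B continued: A Staircase}\quad
On each interval removed in the construction of the Cantor set,
$u\mapsto u+\gamma(u)$ is a translation. The images of these intervals
form an open set $G\subset(0,2)$ of measure $1$, and $T(X)\in G$ almost
surely. For $t\in G$ we have $q=1$ on $\CM_t$ and $W_t=1$, so
(\ref{eq:Q}) is the uniform law on the segment. The levels outside $G$
cause the co-area formula to fail, but they carry no probability.

\end{document}
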